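# The Alpha-Trimming Path: Quasi-Polynomially Many Trees from One Tuning Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that alpha-trimming a single regression tree on $n$ observations produces, in the worst case, $n^{\Theta(\log n)}$ different trees as the tuning parameter $\alpha$ varies. Cost-complexity pruning produces at most $n$ trees, and they are nested. Our lower bound holds for trees grown by CART with two features, and within any prescribed interval of values of $\alpha$. The trimmed predictors have worst-case pseudo-dimension $\Theta(\log^2 n)$. Validation error can be minimized over $\alpha$ with $n^{O(\log n)}$ arithmetic operations, but under the exponential time hypothesis its minimum cannot even be approximated in time $n^{o(\log n)}$. We trace this behaviour to one variance estimate in the algorithm and give a replacement that makes the path nested. For Gaussian responses in fixed dimension, the unmodified path has polynomial length with high probability.

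## 1 Introduction

A pruning algorithm turns one large regression tree into a family of smaller trees, indexed by a penalty weight. For cost-complexity pruning this family is simple. Raising the weight only removes branches, so a tree with $m$ leaves has at most $m$ pruned versions, and all of them can be compared on held-out data (Breiman et al., 1984).

Surjanovic, Henrey, and Loughin (2024) proposed *alpha-trimming* for the trees of a random forest, building on the accumulated information algorithm of Henrey (2016). It makes one pass from the leaves to the root, comparing Gaussian information criteria whose penalties are multiplied by a weight $\alpha$. Its authors stress that $\alpha$ can be changed without growing the trees again, and they tune it over a grid. We ask what lies between the grid points. **How many trees does alpha-trimming produce as $\alpha$ varies, and can the best one be found efficiently?**

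One might expect the classical answer, but six observations refute it. Take $x=(1,\ldots,6)$ and $y=(8,18,5,0,10,5)$. Table 1 shows that the root split is removed, then restored, then removed again as the penalty increases.

*Table 1: The alpha-trimming path for six observations. Decimal endpoints are rounded.*

| $\alpha$ | $[0,\,0.650)$ | $[0.650,\,2/3)$ | $[2/3,\,0.689)$ | $[0.689,\,\infty)$ |
|---|---|---|---|---|
| Terminal nodes | 3 | 1 | 2 | 1 |

We determine how far such reversals can compound. A suitable data set makes the pruning pass read on the order of $\log^2 n$ binary digits of a rescaled $\alpha$ and evaluate prescribed linear inequalities in those digits. A matching upper bound shows that no data set makes it read more. Together these results settle the worst-case length of the path, the statistical capacity of the tuning parameter, and the cost of tuning it.

Section 2 writes the algorithm as a recursion. Section 3 explains the reversal, gives a variant without reversals, states the main results, and reviews earlier work. Section 4 concludes, and the appendix contains the proofs.

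## 2 Preliminaries and notation

The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\ldots,n$. The *CART tree* splits each node by the axis-aligned cut that most reduces squared error. It stops at nodes with fewer than three observations, as in the experiments of Surjanovic et al. (2024), and at nodes whose feature vectors all coincide. For a node $N$, let $|N|$ be its number of observations and $S_N$ the sum of squared deviations of its responses from their mean.

Alpha-trimming visits every internal node after its children and labels it *kept* or *merged*. A child is *terminal* if it is a leaf or has been merged. The root and stump penalties are $2\alpha\log|N|$ and $5\alpha\log|N|$, so we write $\lambda=3\alpha$. With sums running over the two children $C$ of $N$, the algorithm computes

$$R_N=\sum_{C\text{ kept}}R_C+\sum_{C\text{ terminal}}S_C,\qquad v_N=\frac{R_N}{|N|},\tag{1}$$

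$$J_N=\lambda\log|N|+\sum_{C\text{ kept}}J_C+\sum_{C\text{ terminal}}\Big(|C|\log v_N+\frac{S_C}{v_N}\Big).\tag{2}$$

The node is kept if and only if

$$J_N<I_N:=|N|\log(S_N/|N|)+|N|.\tag{3}$$

Equations (1)–(3) combine the cases in Sections 3.1–3.3 of Surjanovic et al. (2024), with the common term $|N|\log 2\pi$ removed. We assume that every $R_N$ is positive. Shifting or rescaling the responses changes no decision, so rescaling keeps our examples clear of the small-variance safeguard in their implementation.

The trimmed tree is obtained by deleting all descendants of merged nodes. Its predictor $\hat f_\alpha$ returns the mean response in the terminal node containing the query point. The *path length* $\Pi(T)$ is the least number of intervals partitioning $[0,\infty)$ on each of which all labels of $T$ are constant. It bounds the number of distinct trimmed trees.

## 3 The alpha-trimming path

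### 3.1 Why the path is not nested

In the example of Table 1, CART separates $(8,18)$ from $C=(5,0,10,5)$ and then splits $C$ in half. Node $C$ is kept when $4\log2>3\alpha\log4$, that is, when $\alpha<2/3$. At the root, $I_N=6\log(278/9)+6\approx26.58$ and

$$J_N=\begin{cases}4\log(25/4)+2\log(25/2)+8+3\alpha\log24,&\alpha<2/3,\\ 6\log(50/3)+6+3\alpha\log6,&\alpha\ge2/3.\end{cases}$$

At $\alpha=2/3$ the value of $J_N$ *falls* from about $26.74$ to $26.46$. Merging $C$ raises the pooled variance $v_N$ from $25/2$ to $50/3$. This suits the leaf $(8,18)$, whose own variance is $25$. Pruning in one branch has therefore improved the score of its sibling.

### 3.2 A nested variant

The effect disappears if the pooled variance ignores earlier decisions.

**Proposition 1.** *Replace $v_N$ in (2) by $(S_{N_L}+S_{N_R})/|N|$, where $N_L$ and $N_R$ are the children of $N$. Then the trimmed trees are nested and decreasing in $\alpha$. A tree with $m$ leaves has at most $m$ of them.*

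This variance agrees with (1) when both children are terminal, so the comparison of a root with a stump is unchanged. The remaining results concern the original algorithm.

### 3.3 Theoretical results

Each node can at most double the number of intervals inherited from its children, which suggests an exponentially long path. However, a merge erases all information about the decisions beneath it, and this gives a much smaller bound.

**Proposition 2.** *If $T$ has $m$ leaves and depth $D$, then*
$$\Pi(T)\le\min\{m^{2+\log_2m},\,4^D\}.$$
*Given the values $S_N$, the whole path can be computed with $O(m\,\Pi(T))$ arithmetic operations, comparisons, and evaluations of logarithms.*

A forest of $B$ trees therefore has at most $Bn^{2+\log_2n}$ trimmed versions, and validation or out-of-bag error can be minimized over all of them by enumeration. For trees of logarithmic depth the count is polynomial.

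Our main result shows that deep trees can be made to perform computations on the digits of $\alpha$.

**Proposition 3.** *Fix $0<\alpha_0<\alpha_1$. There is a constant $C_0$ such that the following holds for every $k\ge1$. Let $F_1,\ldots,F_q$, with $1\le q\le k^2$, be affine functions on $\{0,1\}^{k^2}$ whose coefficients are integers of absolute value at most $2^{2^k}$. Then there exist*

- *a data set with $d=2$, at most $C_0\,40^k$ observations, and a unique CART tree,*
- *an interval $\mathcal W\subset[\alpha_0,\alpha_1]$ and a surjection $z:\mathcal W\to\{0,1\}^{k^2}$, and*
- *points $x_1^*,\ldots,x_q^*$,*

*such that for all $\alpha\in\mathcal W$ and all $j$,*
$$\big|\hat f_\alpha(x_j^*)-\mathbb 1\{F_j(z(\alpha))>0\}\big|\le 1/10.$$

The construction uses a chain of $O(2^k)$ nodes to read one base-$2^k$ digit, which is recorded by the position of the first merge. A second chain reverses that position, so that the two chains together carry the same total penalty whatever the digit. The pooled variance then subtracts the digits already read, exposing the next one. Each new digit requires three copies of the preceding construction, so $k$ digits fit into $2^{O(k)}$ observations.

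Recall that the *pseudo-dimension* of a class of functions is the largest number of points, each with its own threshold, on which the class realizes every pattern of exceedances.

**Proposition 4.** *Fix $0<\alpha_0<\alpha_1$. For all large $n$, there is a data set with $d=2$ and at most $n$ observations whose CART tree has at least*
$$n^{(\log_2n)/30}$$
*distinct trimmed versions with $\alpha\in[\alpha_0,\alpha_1]$. Their predictors have pseudo-dimension at least $(\log_2n)^2/30$. For every tree on $n$ observations, $\{\hat f_\alpha:\alpha\ge0\}$ has pseudo-dimension at most $(2+\log_2n)\log_2n$.*

A long path does not by itself rule out a fast search for its best element. The next result does, assuming the exponential time hypothesis (ETH). This hypothesis states that for some $c>0$, satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $O(2^{cv})$.

**Proposition 5.** *Assume ETH and fix $A\ge1$. No algorithm approximates the minimum over $\alpha\ge0$ of the squared validation error of $\hat f_\alpha$, within a factor $A$, in time $n^{o(\log n)}$ times a polynomial in the input length. This holds for one CART tree on rational data with two features, and a validation set of four points.*

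Thus the exponent of order $\log n$ in the enumeration cannot be improved. The data sets behind these bounds are finely tuned, however, and noise destroys them. Call $\alpha$ a *breakpoint* if some label changes there.

**Proposition 6.** *Fix $x_1,\ldots,x_n\in\mathbb R^d$ and let the $Y_i\sim N(\mu_i,\sigma^2)$ be independent, with $\sigma>0$ and $|\mu_i|\le A\sigma$. For $\bar\alpha,\delta>0$, with probability at least $1-3\delta$ the number of breakpoints of the CART tree in $(0,\bar\alpha]$ is at most*
$$3\bar\alpha(1+A^2)\,\delta^{-3}d^2n^{4d+4}\log n.$$

We do not expect this exponent to be sharp.

### 3.4 Previous work

Breiman et al. (1984) proved that cost-complexity pruning is nested, and Scott (2005) extended nestedness to subadditive penalties. These results concern minimizers of a penalized objective. Table 1 shows that alpha-trimming does not minimize any objective of the form $\text{fit}(T)+\alpha\,\text{penalty}(T)$ with a fixed rule for ties, because each tree would then be selected on an interval. The complexity analysis of Surjanovic et al. (2024) treats balanced trees and a finite grid. We know of no earlier study of the full alpha-trimming path.

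The closest work is by Balcan and Sharma (2024), who bound the sample complexity of tuning pruning parameters by counting the pieces of the path. For cost-complexity pruning of a tree of size $m$, they obtain at most $m$ pieces and pseudo-dimension $O(\log m)$. Proposition 4 shows that neither bound extends to alpha-trimming, and it gives the correct orders. Harviainen et al. (2025) study the complexity of choosing an optimal pruning freely, and Sharma (2026) studies the computational cost of tuning other parameterized algorithms. Our hardness result concerns the choice of one scalar in a linear-time pruning rule.

Exponentially long regularization paths are known for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012). Li and Singer (2018) showed that random perturbation makes the Lasso path polynomial, and Proposition 6 is in that spirit.

The order $n^{\Theta(\log n)}$ is familiar from parametric shortest paths (Gusfield, 1980; Carstensen, 1983; Mulmuley and Shah, 2001; Gajjar and Radhakrishnan, 2019). From those lower bounds we borrow the plan of tripling the instance while multiplying the number of pieces by a large factor. Reading the digits of a real parameter is the bit-extraction idea of Bartlett et al. (1998). What is new here is a way to carry out these plans within the recursion (1)–(3), on a tree that CART actually grows.

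## 4 Conclusion

The alpha-trimming path can reverse itself, and its worst-case length is $n^{\Theta(\log n)}$. Under ETH, the same order governs the cost of tuning $\alpha$. Both facts come from the dependence of the pooled variance on earlier merges. Removing that dependence gives a nested path that can be searched without a grid.

Our lower bounds use deep trees, repeated feature vectors, and a very short interval of $\alpha$. They concern one tree and held-out data, and they do not show that grid search performs poorly on typical forests. The best constant in the exponent, and the true length of the path under noise, remain open.

## Appendix A: Proofs

### A.1 Upper bounds

**Proof of Proposition 1.** With the new variance, a terminal child $C$ contributes to (2) a number $j_C$ that does not depend on $\alpha$. We have $j_C\ge I_C$, because $I_C$ is the minimum of $|C|\log v+S_C/v$ over $v>0$.

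Suppose that $J_C$ is nondecreasing in $\alpha$. Then $C$ contributes $J_C<I_C$ on an initial interval and $j_C$ afterwards, so its contribution is nondecreasing. By induction from the leaves, every $J_N$ is nondecreasing, and every node is kept on an initial interval. ∎

**Proof of Proposition 2.** When the labels below $N$ are fixed, $J_N$ is an increasing affine function of $\alpha$. The partition for $N$ is therefore obtained by overlaying the partitions of its children and cutting each interval at most once. This gives the bound $4^D$. It also gives the algorithm, which stores $R_N$ and the two coefficients of $J_N$ for each interval.

We prove the other bound by induction on $m$, the case $m=1$ being trivial. Walk from the root to a leaf, always entering a child with at least as many leaves as its sibling. Let $N_1,\ldots,N_r$ be the internal nodes visited, listed from the bottom, so that $r<m$. The subtrees hanging off this walk have $m_i\le m/2$ leaves, with $\sum_i m_i<m$. The number of intervals in the overlay of their partitions is at most
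$$\sum_i m_i^{2+\log_2m_i}\le m\,(m/2)^{\log_2m}=m^{\log_2m}.$$

Fix one such interval. Given the largest $j<i$ for which $N_j$ is merged, with $j=0$ if there is none, $J_{N_i}$ is a fixed increasing affine function. Hence $N_i$ is merged exactly when $\alpha$ is at least some threshold $\alpha_{j,i}$. There are $r(r+1)/2$ thresholds. They cut the interval into at most $m^2$ parts, and on each part all labels are constant. ∎

### A.2 An idealized recursion

We first solve the problem in a linear model. Sections A.3 and A.4 then reproduce this model with data.

A *formula* is either empty or consists of a *gate* with two input formulas and real parameters $(e,h,s)$, where $h\ge0$. Inputs are never shared, so using a formula twice requires two copies. Fix $t\in[0,1]$ and label every gate as kept or merged. A gate whose inputs supply $(g_1,\ell_1)$ and $(g_2,\ell_2)$ has *load* and *gain*
$$\ell=\ell_1+\ell_2+h,\qquad g=g_1+g_2+e-t-s\ell.\tag{4}$$
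It outputs $(g,\ell)$ if kept and $(0,0)$ if merged. The empty formula outputs $(0,0)$.

Given a tolerance $\xi>0$, a labelling is a *run at $t$* if kept gates have $g>-\xi$, merged gates have $g<\xi$, and identical subformulas are labelled identically.

**Lemma 7.** *Let $F_1,\ldots,F_q$ be as in Proposition 3 and let $\xi=2^{-k^2-3}$. There is a formula with $O(k^26^k)$ gates, rational parameters of absolute value at most $2^{O(2^k)}$, and $q$ marked gates, such that each run at any $t\in[0,1]$ determines a string $z\in\{0,1\}^{k^2}$ with these properties:*

1. *$-\xi<t-\sum_iz_i2^{-i}<9\xi$.*
2. *The $j$th marked gate is kept if and only if $F_j(z)>0$. Every gate above a marked gate is kept.*

**Proof.** Put
$$b=2^k,\qquad\chi=2k(b+3)+2,\qquad W=\chi k\,2^{2^k},\qquad M=64(kb+W).$$
We construct formulas $Z_0,\ldots,Z_k$ and digits $a_i\in\{1,\ldots,b\}$ determined by the run. Writing $c_i=\sum_{j\le i}(a_j-1)b^{-j}$, we maintain the following statement:
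$$Z_i\text{ outputs }\big(g_i^0-i(b+3)t,\ \ell_i^0-c_i\big),\qquad-\xi<t-c_i<b^{-i}+\xi.\tag{5}$$
Here $g_i^0$ and $\ell_i^0\le2$ depend on neither $t$ nor the run, and the output gain is nonnegative.

The empty formula serves as $Z_0$. Suppose that $Z_{i-1}$ has been built, and put $\omega=b^{-i}$ and $\rho=t-c_{i-1}$. In the two chains below, each gate takes the preceding formula as one input, and its other input is empty.

**The first chain.** Above $Z_{i-1}$ place gates numbered $b,b-1,\ldots,0$ from the bottom, and call the result $A_i$. Let
$$\nu_j=(i-1)(b+3)+b+1-j,\qquad\tau_0=\tau_1=-1,\qquad\tau_j=(j-1)\omega\quad(2\le j\le b).$$
Gate $b$ has $h=M-\ell^0_{i-1}$, $s=\nu_b$, and $e=\nu_b(\tau_b+M)-g^0_{i-1}$. Gate $j<b$ has $h=0$, $s=1$, and
$$e_j=M+\nu_j\tau_j-\nu_{j+1}\tau_{j+1}\ge M/2.$$

By (4), up to and including the first merged gate of the chain, gate $j$ has load $M-c_{i-1}$ and gain $\nu_j(\tau_j-\rho)$. For $j=1$ this gain is below $-\xi$. The first merge therefore occurs at a gate $a\in\{1,\ldots,b\}$, and we set $a_i=a$.

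Since $\nu_j\ge1$, we have $\rho>\tau_a-\xi$, and also $\rho<\tau_{a+1}+\xi$ if $a<b$. Using the bounds for $Z_{i-1}$ when $a=1$ or $a=b$, we obtain
$$-\xi<\rho-(a-1)\omega<\omega+\xi,$$
which is the inequality in (5).

After the merge the load is zero. Each later gate adds $e_j-t\ge1$ to the gain and is kept. Thus $A_i$ outputs
$$(G_a-at,\ 0),\qquad G_a=e_0+\cdots+e_{a-1}.\tag{6}$$
Set $G_{b+1}=G_b+M$, so that consecutive values of $G$ increase by at least $M/2$. All copies of $A_i$ in a run give the same digit.

**The second chain.** Let $\phi:\{1,\ldots,b\}\to[-W,W]$ be any table of integers, and set $\phi(b+1)=0$. For $1\le j\le b+1$ define
$$L_j=1+(j-1)\omega,\qquad r_j=\frac{2(G_{b+1}-G_j)+\phi(j)}{L_j}.$$
Above a copy of $A_i$ place gates numbered $1,\ldots,b+1$ from the bottom. Gate 1 has $h=1$, $s=0$, and $e=-G_1-M/4$. Gate $j\ge2$ has
$$h=\omega,\qquad s=r_{j-1}-r_j,\qquad e=(r_{j-1}-r_j)L_j-(G_j-G_{j-1}).$$

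Up to the first merge, gate $j$ has load $L_j$ and gain $G_a-G_j-M/4-(a+j)t$. This is at least $1$ for $j<a$ and at most $-1$ for $j=a$. The first merge is therefore at gate $a$.

If $j>a$ and the gates strictly between $a$ and $j$ are kept, then gate $j$ has load $L_j-L_a$ and gain
$$-(G_j-G_a)+L_a(r_a-r_j)-(j-a)t.$$
Because $L_a\le L_j$, we have $L_ar_j\le2(G_{b+1}-G_j)+W$. The gain is then at least $G_j-G_a-2W-b\ge1$. Hence all gates after $a$ are kept. As $r_{b+1}=0$, the chain outputs
$$\big(G_{b+1}-G_a+\phi(a)-(b+1-a)t,\ (b+1-a)\omega\big).\tag{7}$$

**Combining the chains.** Join this formula and another copy of $A_i$ by a gate with zero parameters, and call the result $Q_i(\phi)$. By (6) and (7), the gain and load of this gate are
$$\big(G_{b+1}+\phi(a_i)-(b+2)t,\ b\omega-(a_i-1)\omega\big).\tag{8}$$
The gain is at least $2$, so the gate is kept.

Let $Z_i$ join $Z_{i-1}$ and $Q_i(0)$ by another gate with zero parameters. This gate is also kept, and (5) holds with $\ell_i^0=\sum_{j\le i}b^{1-j}\le2$. The gate counts satisfy $V_i=3V_{i-1}+3b+5$, so $V_i=O(3^ib)$.

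**The marked gates.** Let $z$ be the $k^2$-bit binary expansion of $c_k$. Its $i$th group of $k$ bits represents $a_i-1$, and property 1 follows from (5).

For each $F=F_j$, write $\chi F(z)=\chi F(0)+\sum_i\phi_i(a_i)$ with $|\phi_i|\le W$. Add $Q_1(\phi_1),\ldots,Q_k(\phi_k)$ one at a time, using $k$ gates with $h=s=0$. The first $k-1$ of these gates have $e=0$ and are kept. Mark the last one, and choose its offset $e$ so that, by (8), its gain is
$$\chi\big(F(z)-\tfrac12\big)-k(b+3)t.$$
This is at least $1$ when $F(z)>0$ and at most $-1$ otherwise.

Finally, join the $q$ marked gates using $q$ gates with $(e,h,s)=(2,0,0)$, which are always kept. There are $O(q3^kb)$ gates in total. Every parameter is bounded by $M$ times a polynomial in $k$ and $b$. ∎

### A.3 Making CART grow a prescribed tree

We build trees from two components.

- A *plain leaf* has even size. Half of its responses equal $\sqrt v$ and half equal $-\sqrt v$, for some $v>0$.
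- A *block* $B(\Delta,\theta)$ is a node whose two children are stumps. Its four leaves each have size two and variance $\theta>0$. Their means are $\mu,-\mu$ in the first stump and $-\mu,\mu$ in the second, where $\mu=\sqrt{\Delta/8}>0$.

A *design* is a tree obtained from these components by repeatedly joining two trees under a new root. We write the join as $\oplus$. Every node of a design has mean zero, apart from the leaves of blocks.

**Lemma 8.** *For every design and every $\varepsilon>0$, one can assign features in $\mathbb Z^2$ and move each response by at most $\varepsilon$ to a rational number, so that the design is the unique CART tree. Identical subdesigns receive responses that differ by an additive constant.*

**Proof.** Call the stumps of blocks and the plain leaves *atoms*. The first feature is the rank of the atom from left to right. The second feature is $1$ on the second leaf of each stump and $0$ elsewhere.

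Round each of the numbers $\mu$, $\sqrt\theta$, and $\sqrt v$ to a positive rational within $\varepsilon/4$, treating copies alike. Every atom still sums to zero. So does the part of any block on which the second feature is $1$. Thus, at any node above the atoms, every available cut has response sum zero on both sides.

Give the atoms height zero, and let $D$ be the height of the root. Take a positive rational $\gamma\le\min\{\varepsilon/4,1/(16n)\}$. For each node of height $j\ge1$, add $\gamma^{D+1-j}$ to all responses in its right child. No response increases by more than $2\gamma$, and identical subdesigns still agree up to a constant.

The reduction in squared error from a cut is the squared length of the projection of the responses on the contrast of that cut. At a node $N$ of height $j\ge1$, the rounded responses and the additions from ancestors project to zero. What remains is $\gamma^{D+1-j}(\mathbb 1_{N_R}+r)$, with $\|r\|_\infty\le2\gamma$.

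For the intended cut, the projection of $\mathbb 1_{N_R}$ has length $L\le\sqrt n/2$. Any other cut puts observations from both children on one side, leaving a residual sum of squares of at least $1/2$. Its projection therefore has length at most
$$\sqrt{L^2-1/2}\le L-\frac1{2\sqrt n}.$$
The vector $r$ changes each length by at most $1/(8\sqrt n)$, so the intended cut is strictly best. A stump has only one available cut, and a leaf has none. ∎

For a fixed labelling, $I_N-J_N$ is a continuous function of the responses plus a term that depends only on $\lambda$. A small enough $\varepsilon$ therefore changes all these differences by less than any prescribed amount, uniformly in $\lambda$ and the labelling. More precisely, suppose that the responses are bounded by a constant and all leaf variances are at least $\theta_{\min}\le1$. Then the partial derivatives are bounded by a polynomial in $n$ and $1/\theta_{\min}$.

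### A.4 Reproducing a formula with a design

Constants in this subsection may depend on $\alpha_0$ and $\alpha_1$.

**Lemma 9.** *Let a formula have $V\ge1$ gates and parameters bounded in absolute value by $\Gamma\ge1$, and let $0<\xi<1$. There are numbers $\zeta\in(0,1)$ and $\eta\in(0,\alpha_1-\alpha_0]$, and a design with $O((V+\log(\Gamma/\xi))^2)$ observations and one designated node for each gate, with these properties:*

1. *Let $\alpha=\alpha_0+\eta t$ with $t\in[0,1]$. Label the gate nodes arbitrarily and all other internal nodes as kept. Then $|I_N-J_N-\zeta g|\le\zeta\xi/2$ at a gate node with gain $g$, and $I_N-J_N\ge1$ at every other internal node.*
2. *Identical subformulas correspond to identical subdesigns.*
3. *Each gate has a leaf of mean $\zeta/\sqrt8$ whose gate ancestors are exactly that gate and the gates above it.*

**Proof.** Put $\lambda_0=3\alpha_0$ and, for a large constant $C_1$,
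$$P=\lceil C_1(V+\log(\Gamma/\xi))\rceil,\qquad u=10(P+1),\qquad K=\Gamma uP,\qquad\zeta=\frac{\xi}{(P\Gamma)^{10}}.$$
Increasing $C_1$ ensures that $P\ge4V+1$ and $\lambda_0\log u\ge5$. It also makes $P/\log(1/\zeta)$ exceed any required constant.

**Scores.** Define the *score* $H_N=S_N-J_N$ and the explained sum of squares $D_N=S_N-R_N$. If both children have mean zero, their sums of squares add, and (1)–(2) become
$$D_N=\sum_{C\text{ kept}}D_C,\qquad H_N=-\lambda\log|N|+\sum_{C\text{ kept}}H_C+\sum_{C\text{ terminal}}\pi_C,\tag{9}$$
where $\pi_C=S_C(1-1/v_N)-|C|\log v_N$.

Call $N$ *standard* if $S_N=|N|$. At a standard node, $I_N-J_N=H_N$. If only $|S_N-|N||\le1$, the same identity holds up to $O(1/|N|)$. At a standard node with $D_N\le1$ we have $v_N=1-D_N/|N|$, and Taylor expansion gives
$$\pi_C=-\frac{S_C-|C|}{|N|}\,D_N+O(D_N^2).\tag{10}$$
This term will supply the product $s\ell$ in (4).

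**Modules.** A *module* is specified by numbers $\Delta\in[\zeta^2,1/P]$, $\kappa\in[-1,1]$, and $H^*\ge2$, and by a set $\mathcal O\subset\{2,\ldots,P\}$ with at most four elements.

Start from a block $B(\Delta,\theta)$ with $\theta\le\theta^*:=\zeta^22^{-\lambda_0-6}$. Attach plain leaves one at a time, so that the successive nodes have sizes $10p$ for $p\in\{1,\ldots,P+1\}\setminus\mathcal O$. Choose the leaf variances so that these nodes are standard, except that the last has sum of squares $u-\kappa$. The first leaf then has size two and sum of squares $10-\Delta-8\theta$. The intermediate leaves are standard, and the last leaf has $S_C=|C|-\kappa$.

At the stumps and at the root of the block, $I_N-J_N$ equals, respectively,
$$4\log\Big(1+\frac\Delta{8\theta}\Big)-2\lambda\log2\qquad\text{and}\qquad8\log\Big(1+\frac\Delta{8\theta}\Big)-7\lambda\log2.\tag{11}$$
Both exceed $1$ for $\lambda\le\lambda_0+1$.

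The sum of $\log|N|$ over the internal nodes of the module is
$$\beta=\beta_0-\sum_{p\in\mathcal O}\log(10p)\ \ge P,\tag{12}$$
where $\beta_0$ depends only on $P$. By (10), the first attached leaf contributes $O(\Delta)$ to the score and each intermediate leaf contributes $O(\Delta^2)$. The same expansion with $v_N=1-(\kappa+\Delta)/u$ shows that the last contributes $O(1/u)$. The top of the module therefore has $D=\Delta$ and
$$H=-8\log\theta-\lambda\beta+O(1),\tag{13}$$
where the last term is continuous in $\theta$ and free of $\lambda$.

Take $\lambda=\lambda_0$. At $\theta=\theta^*$, the score (13) is at most $16\log(1/\zeta)-\lambda_0P+O(1)<2$. It tends to infinity as $\theta\to0$. We choose $\theta$ so that it equals $H^*$. For general $\lambda$ the score is then $H^*-(\lambda-\lambda_0)\beta$.

Each attachment after the first lowers the score, since its penalty exceeds its contribution $\pi_C$. Consequently, whenever $0\le(\lambda-\lambda_0)\beta\le\zeta$, every node above the block has score at least $2-\zeta$, and hence $I_N-J_N\ge1$.

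**Gates.** Represent the empty formula by a standard plain leaf of size $u$. Consider a gate $(e,h,s)$ whose inputs are represented by standard designs $T_1$ and $T_2$. Form
$$N_1=T_1\oplus E,\qquad N_2=N_1\oplus T_2,\qquad N_3=N_2\oplus E',\qquad N_4=N_3\oplus U,$$
where $E$ and $E'$ are modules and $U$ is a plain leaf of size $u$. The gate node is $N_4$. The sizes are $|N_i|=up_i$ with $2\le p_1<\cdots<p_4\le4V+1$.

Put $\kappa^*=s\,up_4/K\in[-1,1]$ and $S_U=u+\kappa^*$. The modules are specified as follows.

| Module | $\Delta$ | $\kappa$ | $\mathcal O$ | $H^*$ |
|---|---|---|---|---|
| $E$ | $\zeta Kh+\zeta^2$ | $0$ | $\{p_1,\ldots,p_4\}$ | $\lambda_0\sum_i\log(up_i)-2+\zeta e$ |
| $E'$ | $\zeta^2$ | $\kappa^*$ | $\emptyset$ | $2$ |

Then $N_1$, $N_2$, and $N_4$ are standard. By (12), the sum of $\log|N|$ over all internal nodes added for this gate is
$$w=2\beta_0+4\log(u/10).$$
The omitted sizes in $E$ cancel the dependence on the $p_i$, so $w$ is *the same for every gate*. We set $\eta=\zeta/(3w)$, which gives $\lambda=\lambda_0+\zeta t/w$.

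**Verification.** By (9), a gate node has $D_N=\zeta K\ell+O(V\zeta^2)$. All explained sums of squares are at most $D^*=3VK\Gamma\zeta\le1/P$.

By (10), a terminal input $T_1$ or $T_2$ contributes $O(D^{*2})$ to the score. The leaf $U$ contributes
$$-sD_{N_4}/K+O(D^{*2})=-\zeta s\ell+O(D^{*2}).$$
Summing (9) over the four nodes gives
$$H_{N_4}=\sum_{T_i\text{ kept}}H_{T_i}+\zeta(e-t-s\ell)+O(D^{*2}).$$
Comparing with (4), the accumulated error at any gate is $O(VD^{*2})=O(P^7\Gamma^4\zeta^2)$. This is at most $\zeta\xi/2$ when $C_1$ is large.

For every labelling, $|g|\le3V^2\Gamma^2$, so the input scores are $O(P^{-8})$. The scores of $N_1$, $N_2$, and $N_3$ are then at least $\lambda_0\log u-3\ge2$. Since $\beta\le w$, the earlier bounds for modules also apply. This proves property 1.

Property 2 holds by construction, and the first leaf of the block in $E'$ gives property 3. The design has at most $uP=O(P^2)$ observations. ∎

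### A.5 Lower bounds

**Proof of Proposition 3.** Apply Lemma 9 to the formula of Lemma 7. The design has $O(k^436^k)=O(40^k)$ observations. Let $\mu=\zeta/\sqrt8$. Apply Lemma 8 with $\varepsilon\le\mu/10$ so small that every $I_N-J_N$ changes by less than $\zeta\xi/4$.

Run alpha-trimming at $\alpha=\alpha_0+\eta t$, with $t\in[0,1]$. By induction from the leaves, it keeps every internal node that is not a gate node. At gate nodes, $|I_N-J_N-\zeta g|<\zeta\xi$. Identical subdesigns receive identical labels, because their responses differ by a constant. The labels of the gates therefore form a run at $t$.

Let $z(\alpha)$ be the string of this run, and let $\mathcal W=[\alpha_0,\alpha_0+\eta]$. The numbers $\sum_iz_i2^{-i}$ are spaced $8\xi$ apart. By property 1 of Lemma 7, the choice $t=\sum_iz_i2^{-i}+4\xi$ forces $z(\alpha)=z$, so the map is onto.

Let $x_j^*$ be the feature vector of the leaf that Lemma 9 assigns to the $j$th marked gate. If $F_j(z(\alpha))>0$, this leaf survives, and the prediction is within $\varepsilon$ of $\mu$. Otherwise the marked gate is a terminal node, and the prediction is within $\varepsilon$ of zero. Dividing all responses by $\mu$ completes the proof. ∎

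**Proof of Proposition 4.** Take $k=\lfloor\log_{40}(n/C_0)\rfloor$ and $F_j(z)=z_j$ for $j\le k^2$. The predictions at the $k^2$ points realize every pattern relative to the threshold $1/2$. Since $(\log_240)^2<29$, we have $k^2\ge(\log_2n)^2/30$ for large $n$. This proves both lower bounds.

The pseudo-dimension of a finite class is at most the binary logarithm of its size, so Proposition 2 gives the upper bound. ∎

**Proof of Proposition 5.** We use two published facts.

- Under ETH, 3-SAT instances with $r$ variables and clauses in total cannot be decided in time $2^{o(r)}$ (Impagliazzo et al., 2001).
- Such an instance reduces in polynomial time to Subset Sum with $2r$ integers and a target, each having at most $r$ decimal digits (Cormen et al., 2009, Section 34.5.5).

Take $k=\lceil\sqrt{2r}\rceil$ and pad the list with zeros to length $k^2$. Let $F(z)$ be the sum selected by $z$ minus the target. For large $k$, the functions $F_1=F+1$ and $F_2=F$ satisfy the hypotheses of Proposition 3. Let $T$ be the corresponding design, before Lemma 8 is applied.

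**Excluding other values of $\alpha$.** For $\lambda^*>0$, let $B_{\lambda^*}$ be the standard block with $\theta=2^{-7\lambda^*/8}$ and $\Delta=8(1-\theta)$. Its two stumps always receive the same label. By (11), its leaves survive the pruning within the block exactly when $\lambda<\lambda^*$.

Let $\lambda_-$ and $\lambda_+$ correspond to $t=\xi$ and $t=1-\xi$, and form
$$\big((T\oplus B_\Lambda)\oplus B_{\lambda_+}\big)\oplus B_{\lambda_-}.$$
The three new joins are standard. For $\alpha\in\mathcal W$, their scores are at least $7(\Lambda-\lambda)\log2-3\lambda\log n-O(1)$ by (9). A choice $\Lambda=O(\log n)$ makes these scores at least $1$.

Apply Lemma 8 to this design, with $\varepsilon$ as small as in the proof of Proposition 3. We also require that $\varepsilon\le\mu/(10A)$, and that the thresholds of $B_{\lambda_\pm}$ move by less than $\xi$ on the scale of $t$.

**The validation set.** Use $x_1^*$, $x_2^*$, and the feature vectors of the first leaves of $B_{\lambda_+}$ and $B_{\lambda_-}$. The first and third points receive their leaf means as responses. The other two receive response zero. All four leaves have means at least $\mu-\varepsilon$. If one of these leaves does not survive, the prediction at its point is within $\varepsilon$ of zero.

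If $F(z)=0$ for some $z$, then at $t=\sum_iz_i2^{-i}+4\xi$ exactly the first and third leaves survive. The sum of squared errors is at most $2\varepsilon^2\le\mu^2/(50A^2)$.

Conversely, suppose that some $\alpha\ge0$ has a sum of squared errors below $(0.8\mu)^2$. Then exactly the first and third leaves survive. Survival of the third shows that $t<1$ and that the root is kept. The fourth leaf must then have been removed within its own block, so $t>0$. Hence $\alpha\in\mathcal W$. The first two leaves now give $F(z(\alpha))+1>0$ and $F(z(\alpha))\le0$, so $F(z(\alpha))=0$. An approximation within a factor $A$ therefore decides the instance.

**Running time.** The formula has explicit rational parameters. By (13), $\log(1/\theta_{\min})=O(P\log P)$. The remark after Lemma 8 then shows that $\log(1/\varepsilon)$ can be taken polynomial in $n$, so all responses have polynomial bit length.

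The only implicitly defined numbers are the values of $\theta$ in the modules. Each solves an equation of the form
$$-8\log\theta+\frac{8\theta}{1-\Delta/10}=\text{an explicit constant}.$$
The left side has derivative between $-8$ and $-7$ with respect to $\log\theta$. Bisection therefore supplies the rounding required by Lemma 8 in polynomial time.

The reduction takes time $2^{O(k)}$, and $n=2^{O(k)}$. An algorithm as in the statement would decide 3-SAT in time $2^{o(k^2)}=2^{o(r)}$, contradicting ETH. ∎

### A.6 Gaussian responses

**Proof of Proposition 6.** Rescale so that $\sigma=1$. At a breakpoint, consider a lowest node $N$ whose label changes. The labels beneath it are locally constant, so $J_N(\alpha)=I_N$. It is enough to count solutions of these equations.

Boxes select at most $n^{2d}$ nonempty subsets of the observations. Hence at most $Q=dn^{2d+1}$ pairs $(L,R)$ can be the children of a node. Fix such a pair, with $N=L\cup R$ and $|N|\ge3$. Define $J_N(\alpha)$ by growing and trimming CART trees within $L$ and $R$, whether or not the pair occurs in the actual tree. All the variances involved are positive almost surely.

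The function $J_N$ depends only on the residuals about the two child means. These are independent of
$$U=\sqrt{|L||R|/|N|}\,(\bar Y_L-\bar Y_R),$$
which is Gaussian with variance one. On the other hand, $I_N$ depends on $U$ through $S_N=S_L+S_R+U^2$.

Condition on the residuals. Then $J_N$ has finitely many affine pieces, with slopes in $(0,3n\log n]$. Their images over $[0,\bar\alpha]$ have total length at most $3\bar\alpha n\log n$.

Put $u_0=\delta/Q$ and $\bar S=n(1+A^2)/\delta$. On the event $\{|U|\ge u_0,\ S_N\le\bar S\}$,
$$\Big|\frac{dI_N}{dU}\Big|=\frac{2|N||U|}{S_N}\ge\frac{u_0}{\bar S}.$$
Each value of $I_N$ comes from at most two values of $U$, and the density of $U$ is below $1/2$. The law of $I_N$ restricted to this event thus has density at most $\bar S/u_0$. The expected number of solutions on the event is at most $3\bar\alpha n\log n\cdot\bar S/u_0$.

A union bound gives $|U|\ge u_0$ for all pairs with probability at least $1-\delta$. Markov's inequality gives $\sum_iY_i^2\le\bar S$, and hence $S_N\le\bar S$ for all pairs, with probability at least $1-\delta$. Sum the expectations over the $Q$ pairs and apply Markov's inequality once more. With probability at least $1-3\delta$, there are at most $3\bar\alpha(1+A^2)\delta^{-3}Q^2n^2\log n$ breakpoints. ∎
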